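# What Knowing the Queries Is Worth When Learning a Belief Net

Claude

*Autonomous unpublished manuscript*

## Abstract

A belief net is judged by its answers to queries, so a learner that knows the queries might need less data than one that does not. We determine how much less when the structure is correct and no possible configuration of a variable and its parents is rare. We first show that the number of tuples needed to answer queries is governed, up to logarithmic factors, by one sensitivity parameter, whatever the structure and however improbable the evidence. The learner that attains this bound repeatedly inserts one imputed tuple into fresh data and recomputes frequencies. We then show that ignoring the queries costs at most a factor of about $\sqrt n$ on $n$ variables, and that this cost can be unavoidable. On one structure of in-degree three, $O(\log^2 n)$ tuples suffice when the queries are known, while *every* method of filling in the tables without them needs $\Omega(\sqrt n)$. With soft evidence, a polynomial lower bound holds even for learners that may return any joint distribution.

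## 1 Introduction

A diagnostic belief net is consulted through queries: the user enters findings and asks how probable some hypothesis is. Yet its conditional probability tables (CPtables) are usually filled in with observed frequency estimates (*OFE*), which take no account of what will be asked.

Zhou and Greiner [ZG99], continuing [GGS97], argue that a learner with limited data should use the query distribution, even when its structure is correct. Their Example 4 gives a net on which *OFE* needs exponentially many tuples to answer one unconditional query. That example does not show that the queries were needed. A learner that never sees them can choose the tables that best match, in the maximum norm, the observed frequencies of all $3^n$ conjunctions. By Hoeffding's inequality, it answers the query to constant accuracy from $O(n)$ tuples. The underlying question therefore remains: how much can a learner that knows the queries save over the *best* learner that does not?

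We answer it in the case most favorable to *OFE*, where every table entry can be estimated from a few tuples. To see why anything can be saved there, consider many independent faults, each watched by a noisy sensor, and ask whether more than a given number are present. The estimated posterior of each fault is a nonlinear function of frequencies from $m$ tuples, so it can have bias of order $1/m$. Over $n$ faults the biases can add up to $n/m$, while the count fluctuates by only $\sqrt n$. This suggests trouble until $m$ is about $\sqrt n$. We prove that a learner that knows the evidence can remove such bias on any structure, and that on some structures no learner can do so without it.

Section 2 defines the sensitivity $L$ of a body of evidence and three learning models. The next three sections treat the models in turn. For fixed accuracy and regularity, and ignoring logarithms, Section 3 shows that a query-aware learner needs $L^2$ tuples. Section 4 shows that a query-blind learner needs at most $L^2+L\sqrt n$, and that $\sqrt n$ can be necessary even when $L\le2$. Section 5 gives a lower bound for blind learners whose output is unrestricted. All proofs are in the Appendix.

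## 2 Framework

### 2.1 Belief Nets and Queries

The underlying distribution $P$ is given by a belief net with known structure on $n\ge2$ binary variables. A *row* $e$ is a variable together with an assignment to its parents. Its entry $\theta_e$ is the conditional probability that the variable equals 1. There are $K$ rows in all.

A tuple $\sigma$ *uses* $e$ if it agrees with that parent assignment, and $\sigma_e$ denotes its value for the row's variable. A row is *live* if it is used with positive probability. It is *random* if it is live and $0<\theta_e<1$.

**Definition 1** *A net is $\lambda$-regular if every assignment to a variable and its parents has probability either 0 or at least $\lambda$.* ∎

A net with in-degree $d$ and all entries in $[\gamma,1-\gamma]$ is $\gamma^{d+1}$-regular. The definition also permits deterministic tables.

Write $\mu(g)$ for the expectation of $g$ under $\mu$. A *query* is a pair $(f,\ell)$, where $f$ is the indicator of an event and the *evidence* $\ell$ is a nonnegative function with $P(\ell)>0$. Its label is $P(f\mid\ell)=P(f\ell)/P(\ell)$. A query is *ordinary* if it has the form $P(\mathbf X=\mathbf x\mid\mathbf Y=\mathbf y)$, as in [ZG99]. General $\ell$ also covers soft, or "virtual", evidence [Pea88].

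For a distribution $sq$ over queries, we score a distribution $B$ as in [ZG99]:
$$\mathrm{err}_{sq,P}(B)=\mathbb E_{(f,\ell)\sim sq}\big[(B(f\mid\ell)-P(f\mid\ell))^2\big].$$
An undefined answer counts as error 1.

Parametrize the random rows by their log-odds $h_e=\log(\theta_e/(1-\theta_e))$. The *box* $\Theta(r)$ consists of the nets obtained from $P$ by changing each $h_e$ by at most $r$. Norms are Euclidean unless marked.

**Definition 2** *The sensitivity $L(P,\ell)$ is the least $L\ge1$ such that $\|\nabla_hP_h(f\mid\ell)\|\le L$ throughout $\Theta(1/L)$, for every event $f$.* ∎

Up to the change of coordinates, this is the derivative that appears in Equation 5 of [ZG99]. We always have $L\le\sqrt n$.

Throughout, $\varepsilon\in(0,1)$ is the target error, $\Lambda=\log(2K/(\lambda\varepsilon))$, and unspecified constants are absolute.

### 2.2 Learning Contexts

Every learner receives the structure and $m$ independent complete tuples from $P$, and may be randomized.

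* An **aware** learner also receives $sq$, without labels, and returns CPtables for the structure. This is the ULQS setting of [ZG99].
* A **blind** learner returns CPtables without seeing $sq$.
* An **unrestricted blind** learner does not see $sq$, and may return any distribution over the variables.

In each case $P$ and $sq$ are fixed before the tuples are drawn, and we measure expected error. In particular, a blind learner is not required to be right on all queries simultaneously.

### 2.3 Contrast with Earlier Results

The bounds of [FY96, Das97] concern the whole distribution and grow at least linearly with $n$. The tuple bound of [GGS97] counts the tuples that match the evidence, so it grows as $1/P(\mathbf y)$. Van Allen et al. [VSGH08] derive error bars from the gradient in Definition 2, asymptotically for a fixed net. Our bounds apply when $m$ is far smaller than $n$ and the evidence has never been observed.

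Work on learning for prediction [BK20, BBK21] obtains $O(\log n)$ bounds for queries of bounded size in tree Ising models of unknown structure. We take the structure as given, but allow any structure and any amount of evidence. Plug-in bias is also well understood for smooth functionals of high-dimensional Gaussian means [KZ21]. There the remedy is a separate estimator for each functional. Our lower bounds show that a single learned model cannot always serve in place of such estimators.

Two ingredients come from elsewhere. Retaining one sample among fresh ones, so that a posterior is exactly invariant, is the device behind embedded hidden Markov models [Nea03] and particle Gibbs [ADH10]. It has been used to reduce the bias of importance sampling [CST+22], and logarithmic mixing is known for strongly mixing state-space models [KLSV23]. Our convergence proof adapts the entropic stability method of Chen and Eldan [CE22] to a process that removes one observation from one row at a time. It needs a hypothesis only near the true tables, and that hypothesis is matched by a lower bound.

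## 3 Learning in the Aware Model

Sensitivity limits every learner, even one that already knows each log-odds to within $5/L$.

**Theorem 1** *Let $L=L(P,\ell)\ge4$ and $\varepsilon\le1/256$. There are two nets in $\Theta(5/L)$ and an event $f$ such that answering $(f,\ell)$ with mean squared error below $\varepsilon$ under both nets requires $\Omega(L^2/\varepsilon)$ tuples.* ∎

### 3.1 *QFE* Algorithm

The following algorithm ("query-conditioned frequency estimates") nearly attains this bound. Let $T=\lceil\log_2n\rceil+1$.

*QFE*(structure, tuples, evidence $\ell$, batch size $s$): BeliefNet

1. For each row, list the values of its variable in the tuples that use it. Cut the start of the list into batches $0,\dots,T$ of $s$ values each. A row with too few values is held at $1/2$ throughout.
2. Let $\hat\theta^0$ be the frequencies in batch 0. If the evidence is impossible under $\hat\theta^0$, return $\hat\theta^0$.
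3. For $j=1,\dots,T$:
   * Draw one complete tuple $\sigma$ from the net $\hat\theta^{j-1}$, conditioned on $\ell$.
   * In each row that $\sigma$ uses, overwrite the first value of batch $j$ with $\sigma_e$.
   * Let $\hat\theta^j$ be the resulting frequencies in batch $j$.
4. Return $\hat\theta^T$.

**Theorem 2** *Let $P$ be $\lambda$-regular. There are $s=O(L^2\Lambda/(\lambda\varepsilon))$ and*
$$m=O\!\left(\frac{L^2\,\Lambda\,\log n}{\lambda^2\,\varepsilon}\right)$$
*for which the following hold.*

*(a) If $L(P,\ell)\le L$, then for each event $f$, the net returned by QFE answers $(f,\ell)$ with mean squared error at most $\varepsilon$.*

*(b) An aware learner achieves $\mathbb E\,\mathrm{err}_{sq,P}\le\varepsilon$ for every $sq$ whose evidence always has sensitivity at most $L$.* ∎

**Computational Cost:** *QFE* makes $T$ posterior draws in nets with the given structure. It therefore runs in polynomial time for ordinary evidence and bounded treewidth. The learner in (b) labels the queries with *QFE* and then fits one net to the labels. Such fitting is NP-hard in general [GGS97], so (b) is a claim about samples only.

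### 3.2 Examples

**Example 1 (any structure, $k$ findings)** *Suppose all entries lie in $[\gamma,1-\gamma]$ and the evidence assigns $k$ variables. Then $L^2\le1+k\log(e/\gamma)$. For bounded in-degree, the sample size is nearly linear in $k$, whatever the treewidth. Counting matching tuples takes a sample exponential in $k$.* ∎

**Example 2 (hidden Markov chains)** *Take a chain in which each node has one additional child, with all entries in $[\gamma,1-\gamma]$ and evidence on any set of these children. Then $L^2=O(1/\gamma)$. For fixed $\gamma$ and $\varepsilon$, $O(\log^2n)$ tuples suffice for any question about the whole hidden trajectory.* ∎

## 4 Learning in the Blind Model

Let $OFE_s$ fill each row with the frequency among its first $s$ values, using $1/2$ if there are fewer. This learner is blind.

**Theorem 3** *Let $P$ be $\lambda$-regular. Suppose $L(P,\ell)\le L$ and $\mathrm{KL}(P(\cdot\mid\ell)\,\|\,P)\le\kappa$. For a suitable $s$, $OFE_s$ answers each query $(f,\ell)$ with mean squared error at most $\varepsilon$ from*
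$$m=O\!\left(\frac1{\lambda^2}\left[\frac{L^2\Lambda}{\varepsilon}+\min\left\{L\sqrt{\frac n\varepsilon},\ \frac{\kappa\Lambda}{\varepsilon}\right\}\right]\right)$$
*tuples. The choice of $s$ depends on the query only through the bounds $L$ and $\kappa$.* ∎

For ordinary evidence one can take $\kappa=\log(1/P(\mathbf y))$. So there is little to gain from knowing the queries unless the evidence is extensive. For fixed $\lambda$ and $\varepsilon$, the bound never exceeds $L^2$ by more than a factor $O(\sqrt n+\log K)$.

Our main lower bound shows that the $\sqrt n$ term cannot be removed by a better blind learner.

**Theorem 4** *There are constants $c,\varepsilon_0>0$ such that, for every large $n$, some structure with $n$ nodes and in-degree at most 3, and some set $\mathcal Q$ of ordinary queries, have the following properties.*

*(a) In every net with this structure, every possible body of evidence in $\mathcal Q$ has sensitivity at most 2.*

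*(b) For every blind learner using $m\le c\sqrt n$ tuples, there are a $\frac1{32}$-regular net $P$ and a distribution $sq$ on $\mathcal Q$ with $\mathbb E\,\mathrm{err}_{sq,P}>\varepsilon_0$.* ∎

Consider the task of reaching error $\varepsilon_0$ for all $\frac1{32}$-regular nets on this structure and all query distributions on $\mathcal Q$. By Theorems 2–4, **an aware learner needs $O(\log^2n)$ tuples, and the best blind learner needs $\Theta(\sqrt n)$.** The lower bound allows unlimited computation. The aware guarantee holds for every pair $(P,sq)$, so it does not rely on hints about $P$ being encoded in $sq$.

## 5 Learning in the Unrestricted Blind Model

One might hope to escape Theorem 4 by adding arcs, introducing hidden variables, or averaging over many nets. Each of these still produces a single joint distribution. Once soft evidence and general events are allowed, no such method matches the aware learner.

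**Theorem 5** *Take the structure with no arcs, with values coded as $\pm1$. Consider queries with evidence $\ell_a(\sigma)=e^{\langle a,\sigma\rangle}$, $a\in\mathbb R^n$, whose events are halfspaces. All such evidence has sensitivity 1. There are constants $c,\varepsilon_0>0$ such that, for large $n$, every unrestricted blind learner using $m\le cn^{1/4}$ tuples has $\mathbb E\,\mathrm{err}_{sq,P}>\varepsilon_0$ for some $\frac14$-regular $P$ and some distribution $sq$ over these queries.* ∎

The evidence $\ell_a$ describes one Gaussian sensor reading per variable. Again, $O(\log^2n)$ tuples suffice for an aware learner.

## 6 Conclusions

**Future Work:** The bounds leave gaps of logarithmic factors and powers of $\lambda$, and they are weak for nets with very rare rows. Theorem 1 concerns the hardest event for the given evidence, and a particular event may be easier. For unrestricted blind learners, the true exponent lies between $1/4$ and $1/2$. We do not know whether a polynomial lower bound for those learners holds with ordinary queries alone.

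**Contributions:** The thesis of [ZG99], that a learner should use the query distribution, holds against every query-blind way of filling in the tables. It holds even with a correct sparse structure and complete data. For regular nets the largest saving is a factor of $\sqrt n$, up to logarithms. For a given body of evidence, the saving is obtained by adding one imputed tuple to each of logarithmically many batches.

## Appendix: Proofs

### A.1 Sensitivity

We assume there is a random row, since otherwise $P$ is a point mass. Vectors are indexed by the random rows. The *score* of a net with entries $\theta'$ is
$$S_e(\sigma)=\mathbf 1[\sigma\text{ uses }e]\,(\sigma_e-\theta'_e).$$
The second derivative of $\log(1+e^x)$ lies in $[0,1/4]$. So for any log-odds $h$, with score $S$,
$$P_{h+w}(\sigma)=P_h(\sigma)\,e^{\langle w,S(\sigma)\rangle-R_w(\sigma)},\qquad 0\le R_w\le\|w\|^2/8.\tag{1}$$
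Write $\pi_h=P_h(\cdot\mid\ell)$. Differentiation gives $\nabla\pi_h(f)=\mathrm{Cov}_{\pi_h}(f,S)$, and hence
$$\|\nabla\pi_h(f)\|^2\le\tfrac14\max_{\|w\|=1}\mathrm{Var}_{\pi_h}\langle w,S\rangle.\tag{2}$$
Since $\|S\|^2\le n$, this proves $L\le\sqrt n$.

**The examples.** Let $X=\langle w,S\rangle$ with $\|w\|=1$. By (1), $P_h(e^{tX})\le e^{t^2/8}$. In particular, trivial evidence has sensitivity 1. Averaging over $t\sim N(0,2)$ gives $P_h(e^{X^2})\le\sqrt2$. Jensen's inequality then gives $\pi_h(X^2)\le\log(\sqrt2/P_h(\mathbf y))$. In Example 1, $P_h(\mathbf y)\ge(\gamma/e)^k$ throughout $\Theta(1)$, so (2) gives the stated bound.

In Example 2, the posterior of the hidden chain is a Markov chain whose transition matrices have the same odds ratios as the prior's. Throughout $\Theta(1)$, their contraction coefficients are therefore at most $\rho=1-2\gamma/e$. Scores at positions $i<j$ have covariance $O(\rho^{j-i-1})$. Thus the covariance matrix has absolute row sums $O(1/\gamma)$, and (2) applies.

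**Lemma 1** *Let $\|w\|=1$ and $0<t\le1$. If both $\pi_{h+tw}$ and $\pi_{h-tw}$ are within total variation distance $1/4$ of $\pi_h$, then $\mathrm{Var}_{\pi_h}\langle w,S\rangle\le8/t^2$.*

*Proof.* Let $M$ be a median of $X=\langle w,S\rangle$ under $\pi_h$. By (1),
$$\frac14\le\pi_{h+tw}(X\le M)\le\frac{e^{t^2/8}}{\pi_h(e^{t(X-M)})}.$$
So $\pi_h(e^{t(X-M)})\le5$. By symmetry, $\pi_h(e^{-t(X-M)})\le5$. Now use $2+x^2\le e^x+e^{-x}$. ∎

**Proof of Theorem 1.** The condition in Definition 2 fails for $L/2$. By (2), there are $h\in\Theta(2/L)$ and a unit vector $w$ with $\mathrm{Var}_{\pi_h}\langle w,S\rangle>L^2$. Apply Lemma 1 with $t=3/L$. The posterior of some event $f$ must change by more than $1/4$ along a segment of length $3/L$ inside $\Theta(5/L)$.

Cut this segment into $N=\lfloor1/(16\sqrt\varepsilon)\rfloor$ equal pieces. The two ends of some piece give answers differing by more than $1/(4N)$. The score has prior mean zero, so (1) bounds the KL divergence between these two nets by $9/(8L^2N^2)$.

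If $m\le4L^2N^2/9$, Pinsker's inequality puts their sample distributions within total variation distance $1/2$. Under one of the nets, any estimate is then off by at least $1/(8N)$ with probability at least $1/4$. Its mean squared error is at least $1/(256N^2)\ge\varepsilon$. ∎

From here to the end of A.3, $L=L(P,\ell)$.

**Lemma 2** *Let $h\in\Theta(1/(2L))$ have score $S$. For every distribution $\nu$,*
$$\|\nu(S)-\pi_h(S)\|^2\le260L^2\,\mathrm{KL}(\nu\|\pi_h).$$

*Proof.* Lemma 1 with $t=1/(4L)$ shows that the posterior covariance matrix of the score has norm at most $128L^2$ throughout $\Theta(3/(4L))$.

Let $\|w\|_\infty\le1/(4L)$ and put $\phi(t)=\log P_{h+tw}(\ell)$. Then $\phi'(0)=\langle w,\pi_h(S)\rangle$. Also $\phi''(t)$ is the posterior variance of the score in direction $w$, plus the posterior mean of $\partial_t^2\log P_{h+tw}(\sigma)\le0$. Hence $\phi''\le128L^2\|w\|^2$ on $[0,1]$. By (1),
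$$\log\pi_h\big(e^{\langle w,S-\pi_h(S)\rangle}\big)\le\phi(1)-\phi(0)-\phi'(0)+\|w\|^2/8\le65L^2\|w\|^2.$$

Put $\Delta=\nu(S)-\pi_h(S)$. The variational formula for KL divergence gives
$$\mathrm{KL}(\nu\|\pi_h)\ge\langle w,\Delta\rangle-65L^2\|w\|^2.$$
Since $\|\Delta\|_\infty\le1$, we may take $w=\Delta/(130L^2)$. ∎

### A.2 One Round of *QFE*

Give each row an infinite list of independent Bernoulli$(\theta_e)$ values. Generate tuples in topological order, always taking the next unread value from the appropriate list. This produces independent tuples from $P$.

If $m\ge2(T+1)s/\lambda$, a Chernoff bound shows that every live row supplies all its batches, except with probability $Ke^{-s/4}$. At that cost, we may analyze *QFE* as if it read the independent lists directly. Live deterministic rows are then estimated exactly. It follows, by induction in topological order, that every estimated net is supported within the support of $P$.

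Let $\pi=P(\cdot\mid\ell)$. We temporarily allow unequal batch sizes $\mathbf s=(s_e)$. Let $Q^0_{\mathbf s}$ be the law of the frequencies $\hat\theta$ without overwriting. Let $Q_{\mathbf s}(\cdot\mid\sigma)$ be their law after overwriting with $\sigma$.

Forcing one value to 1 multiplies the binomial probability of a frequency by $\hat\theta_e/\theta_e$. Forcing it to 0 multiplies it by $(1-\hat\theta_e)/(1-\theta_e)$. Therefore
$$Q_{\mathbf s}(\hat\theta\mid\sigma)=Q^0_{\mathbf s}(\hat\theta)\,\frac{P_{\hat\theta}(\sigma)}{P(\sigma)}.\tag{3}$$
So if $\sigma\sim\pi$, its conditional law given $\hat\theta$ is exactly $\hat\pi=P_{\hat\theta}(\cdot\mid\ell)$. In particular, overwriting and then redrawing leaves $\pi$ invariant. Write $\nu Q_{\mathbf s}$ for the law of $\hat\theta$ when $\sigma\sim\nu$.

Call $\hat\theta$ *good* if it lies in $\Theta(1/(2L))$. It suffices that every $\hat\theta_e$ and $1-\hat\theta_e$ have relative error at most $1/(5L)$. Suppose all batch sizes are at least $t\ge10L/\lambda$. Overwriting contributes relative error at most $1/(10L)$. By a Chernoff bound, the probability that $\hat\theta$ is bad is at most
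$$p_t=2K\exp\!\big(-\lambda t/(300L^2)\big).$$
This holds for every $\sigma$, and also without overwriting. Good tables satisfy $\hat\theta_e(1-\hat\theta_e)\ge e^{-1/2}\lambda/2\ge0.3\lambda$.

**Lemma 3** *There is a constant $C_0$ with the following property. Let $0<\delta\le1/2$, and let $Q$ have all batch sizes equal to*
$$s\ge C_0\frac{L^2}{\lambda\delta}\log\frac{2K}{\lambda\delta}.$$
*Then for every $\nu$ supported within the support of $\pi$,*
$$\mathrm{KL}(\nu Q\|\pi Q)\le\delta\,\mathrm{KL}(\nu\|\pi)+\delta^2.$$

*Proof.* Put $J=\mathrm{KL}(\nu\|\pi)$ and $D(\mathbf s)=\mathrm{KL}(\nu Q_{\mathbf s}\|\pi Q_{\mathbf s})$. Expectations below are for $\sigma\sim\nu$ and $\hat\theta\sim Q_{\mathbf s}(\cdot\mid\sigma)$. Let $\hat\nu$ be the conditional law of $\sigma$ given $\hat\theta$. The chain rule gives $\mathbb E\,\mathrm{KL}(\hat\nu\|\hat\pi)\le J$. Moreover,
$$\mathbb E\big[\mathbf 1_{\rm bad}\mathrm{KL}(\hat\nu\|\hat\pi)\big]
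=\mathbb E\Big[\mathbf 1_{\rm bad}\Big(\log\frac{\nu(\sigma)}{\pi(\sigma)}+\log\frac{\pi Q_{\mathbf s}(\hat\theta)}{\nu Q_{\mathbf s}(\hat\theta)}\Big)\Big]\le p_t(J+2)\tag{4}$$
when all sizes are at least $t\ge s$. For the first term we used $\nu(\log^+(\nu/\pi))\le J+1$ and the bound $p_t$ for each $\sigma$. For the second we used $\log x\le x$.

*Removing one observation.* Suppose all sizes are $t$ or $t+1$, and $s_e=t+1$. A batch of this size is a batch of size $t$ plus an independent Bernoulli$(\theta_e)$ value $\xi$. The values that were not overwritten are exchangeable. So, with $\hat S$ the score of $\hat\theta$,
$$\Pr(\xi=1\mid\sigma,\hat\theta)=\hat\theta_e-\hat S_e(\sigma)/t.$$
The pair $(\hat\theta,\xi)$ is equivalent to the smaller batches' frequencies together with $\xi$. The chain rule therefore gives
$$D(\mathbf s-\mathbf 1_e)-D(\mathbf s)=\mathbb E\,\mathrm{kl}(a_e\|b_e),$$
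where $\mathrm{kl}$ is the binary divergence and
$$a_e=\hat\theta_e-\hat\nu(\hat S_e)/t,\qquad b_e=\hat\theta_e-\hat\pi(\hat S_e)/t.$$

For good $\hat\theta$ we have $b_e(1-b_e)\ge0.3\lambda-1/t\ge\lambda/5$. Sum over the rows of size $t+1$, using $\mathrm{kl}(a\|b)\le(a-b)^2/(b(1-b))$ and Lemma 2:
$$\sum_e\mathrm{kl}(a_e\|b_e)\le\frac{1300L^2}{\lambda t^2}\,\mathrm{KL}(\hat\nu\|\hat\pi).$$
For bad $\hat\theta$, data processing bounds each summand by $\mathrm{KL}(\hat\nu\|\hat\pi)$, and (4) applies. Hence, if $j\ge1$ rows have size $t+1$, at least one of them satisfies
$$D(\mathbf s-\mathbf 1_e)-D(\mathbf s)\le\frac{1300L^2J}{\lambda t^2j}+p_t(J+2).$$

*Summing.* Reduce that row, and repeat until all sizes equal $t$. Then sum over $t\ge s$. We have $D(t,\dots,t)\to0$ as $t\to\infty$, because the likelihood ratio $\hat\pi(\nu/\pi)$ is bounded and tends to 1 in probability. Thus
$$D(s,\dots,s)\le\frac{1300L^2(1+\log K)}{\lambda(s-1)}\,J+K(J+2)\sum_{t\ge s}p_t.$$
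Recall that $L^2\le n\le K$. For large $C_0$, the first coefficient is at most $\delta/2$ and $K\sum_{t\ge s}p_t\le\delta^2/2$. This proves the lemma. ∎

### A.3 Theorems 2 and 3

Take $s$ as in Lemma 3, so that also $p_s\le\delta$ and $Ke^{-s/4}\le\delta$. Let $g(\hat\theta)\in[0,1]$ be the squared error of $\hat\theta$ on $(f,\ell)$. We need two facts.

First,
$$(\pi Q)(g)\le3\delta.\tag{5}$$
To see this, apply Lemma 3 to $\nu=(1+f-\pi(f))\pi$, which has $\mathrm{KL}(\nu\|\pi)\le\mathrm{Var}_\pi f\le1/4$. The density of $\nu Q$ relative to $\pi Q$ is $1+x$, where $x=\hat\pi(f)-\pi(f)$. Now use $(1+x)\log(1+x)-x\ge x^2/3$ on $[-1,1]$.

Second, for any laws $\mu,\mu'$,
$$\mu(g)\le2\mu'(g)+2\min\{\mathrm{KL}(\mu\|\mu'),\mathrm{KL}(\mu'\|\mu)\}.\tag{6}$$
Indeed, $\sqrt{\mu(g)}\le\sqrt{\mu'(g)}+\|\sqrt\mu-\sqrt{\mu'}\|$, and the square of the last term is at most either divergence.

**Proof of Theorem 2.** (a) Condition on a good $\hat\theta^0$. Let $\nu_j$ be the law of the tuple drawn from $\hat\theta^j$, and put $J_j=\mathrm{KL}(\nu_j\|\pi)$. On the support of $P$, the ratio $P_{\hat\theta^0}/P$ lies in $[e^{-n/2},e^{n/2}]$. So $J_0\le n$.

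Invariance of $\pi$, data processing and Lemma 3 give $J_{j+1}\le\delta J_j+\delta^2$. Hence $J_j\le2^{-j}n+2\delta^2$, and $J_{T-1}\le2$. The output has law $\nu_{T-1}Q$, whose divergence from $\pi Q$ is at most $3\delta$. By (5) and (6), its mean squared error is at most $12\delta$. A bad $\hat\theta^0$ or a shortage of data adds at most $2\delta$. Take $\delta=\varepsilon/14$.

(b) Label every query using (a) with accuracy $\varepsilon/6$, reusing the same tuples and replacing undefined labels by 0. Let $Z$ be the $sq$-average squared error of these labels, so that $\mathbb EZ\le\varepsilon/6$.

Among nets with rational entries in $(0,1)$, choose one whose average squared distance to the labels is within $\varepsilon/6$ of the infimum. Such nets approximate $P$, so the infimum is at most $Z$ by bounded convergence. The chosen net has error at most $2(Z+\varepsilon/6)+2Z$, whose expectation is at most $\varepsilon$. ∎

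**Proof of Theorem 3.** With $m\ge2s/\lambda$, the output of $OFE_s$ has law $Q^0$, up to a failure probability $\delta$. Take $\delta$ to be a small constant times $\varepsilon$. We compare $Q^0$ with $\pi Q$ in two ways.

For the first, overwrite the batch with an independent $\sigma\sim\pi$. This changes at most $n$ entries, each by at most $1/s$. Except with probability $2\delta$, both sets of tables are good. Their log-odds are then at distance at most $4\sqrt n/(\lambda s)$, so their answers differ by at most $4L\sqrt n/(\lambda s)$. By (5),
$$Q^0(g)=O\big(\delta+L^2n/(\lambda s)^2\big).$$
This gives the first term in the minimum.

For the second, note that (3) implies $Q^0=PQ$. Apply Lemma 3 to trivial evidence, which has sensitivity 1 and posterior $P$. Use $\nu=\pi$, and $\delta/(1+\kappa)$ in place of $\delta$. We may assume $\kappa\le n\log(1/\lambda)$, since $P\ge\lambda^n$ on its support. So batches of size $O((1+\kappa)\Lambda/(\lambda\varepsilon))$ give $\mathrm{KL}(\pi Q\|Q^0)\le2\delta$. Then (5) and (6) give $Q^0(g)\le10\delta$. ∎

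### A.4 Theorem 4

**The structure.** There are $k$ gadgets. Gadget $i$ has roots $U_i,W_i$ and four children $O_{i,z}$ of these two roots, one for each $z\in\{0,1\}^2$.

Further roots, called *controls*, encode Boolean functions $\phi_i:\{0,1\}^2\to\{0,1\}$ and an integer $t\in[0,k]$. A circuit of $O(k)$ gates, each with at most two distinct inputs, tests whether $\sum_i\phi_i(U_i,W_i)\ge t$. It consists of selectors, a tree of adders and a comparator.

Each gate is a node whose parents are its inputs and one private root, its *mask*. Choose $k=\Theta(n)$ and pad with isolated roots. Let $\mathcal Q$ be the set of ordinary queries whose evidence involves no gate.

**Part (a).** Fix any tables and any such evidence. Under the posterior, the gadgets and the remaining roots are independent, and the gates follow their own tables. The score of a gate row has mean zero given all earlier nodes, where non-gates are ordered first. Two rows of one gate are never used together.

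Thus the covariance matrix of the score is block diagonal, with one block per gadget and a $1\times1$ block for every other row. A gadget has six nodes, so each block has norm at most 6. By (2), the sensitivity is at most 2.

**The nets for part (b).** Assume $m\ge1$ and put $\tau=1/(2\sqrt m)$. For $b\in\{0,1\}^k$, define $P_b$ as follows:

* $U_i=1$ with probability $(1+\tau b_i)/2$, and all other roots are fair coins.
* $O_{i,z}=\mathbf 1[(U_i,W_i)\ne z]$.
* Each gate equals its Boolean operation, XORed with its mask.

The masks make the circuit inputs and gate values mutually independent. Each mask is also independent of its own gate's inputs. Hence $P_b$ is $\frac1{32}$-regular. Let $I_0=\{i:b_i=0\}$ and $I_1=\{i:b_i=1\}$.

**The queries.** The distribution $sq_b$ gives weight $1/6$ to each of six parts.

The first part is a *test*. Its evidence is a uniformly random assignment to all the roots. It asks for the probability that all other nodes take the values prescribed above. Its label is 1.

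The other five parts are single *counting queries*:

* For each $z$, with complement $\bar z$: given $O_{i,z}=1$ for all $i\in I_0$, count the $i\in I_0$ with $(U_i,W_i)=\bar z$. The true mean is $\mu=|I_0|/3$.
* With no gadget evidence, count the $i\in I_1$ with $U_i=1$. The true mean is $\mu=|I_1|(1+\tau)/2$.

In each, the evidence also sets all masks to 0, and sets the controls to test whether the count is at least $\mu-\sqrt k$. The query asks whether the output gate equals 1. The count has variance at most $k/4$, so the label is at least $3/4$.

Draw $b$ uniformly, and suppose a blind learner has expected error at most $\varepsilon_0=10^{-4}/60$. With probability at least $0.9$, its net $B$ has mean squared error at most $10^{-4}$ on each of the six parts. We first derive the consequences of this event.

**The tests fix the deterministic tables.** No root is deterministic in $B$, since otherwise half the tests would be undefined. For a non-root row $e$, let $\eta_e$ be the probability that $B$ assigns to the wrong value, and put $\eta=\sum_e\eta_e$.

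Let $Z\in[0,\eta]$ be the sum of $\eta_e$ over the rows used by a test. The answer of $B$ to that test is at most $e^{-Z}$. Each row is used with probability at least $1/8$, so $\mathbb EZ\ge\eta/8$. By concavity,
$$0.01\ge\mathbb E(1-e^{-Z})\ge(1-e^{-\eta})/8.$$
Therefore $\eta\le0.1$.

In a counting query, the circuit of $B$ thus errs with probability at most $0.1$. So under $B$'s posterior the count reaches $\mu-\sqrt k$ with probability at least $0.64$. That count is again a sum of independent bits. By Chebyshev's inequality, its mean is at least $\mu-2\sqrt k$.

**The counts constrain the roots.** Put $x_i=2B(U_i=1)-1$ and $y_i=2B(W_i=1)-1$. For independent bits with these parameters $x,y$, the probability of $11$ given "not $00$" is
$$q(x,y)=\frac{1+x+y+xy}{3+x+y-xy}
=\frac13+\frac29(x+y+xy)-\frac29\cdot\frac{x^2+y^2-xy-x^2y^2}{3+x+y-xy}.$$
On $(-1,1)^2$, the last numerator is nonnegative and the denominator lies in $(0,4]$. The four choices of $z$ correspond to the four choices of signs. Averaging over them gives
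$$\frac14\sum_{\pm,\pm}q(\pm x,\pm y)\le\frac13-\frac{x^2+y^2-x^2y^2}{18}\le\frac13-\frac{x^2}{18}.$$

If the largest error in the table of $O_{i,z}$ is $\eta'$, then $B$'s posterior probability of $\bar z$ is at most $q/(1-\eta')\le q+2\eta'$. These corrections add less than 1 to each mean. Averaging the four conditional counting queries, and then using the fifth, we obtain
$$\sum_{i\in I_0}x_i^2\le54\sqrt k,\qquad\sum_{i\in I_1}x_i\ge\tau|I_1|-4\sqrt k.\tag{7}$$

**The data cannot separate $I_0$ from $I_1$.** Given the tuples and the learner's coins, the $x_i$ are fixed and the $b_i$ are independent. Let $p_i$ be the posterior mean of $b_i$. Computing the second moment of the likelihood ratio gives
$$\mathbb E\,\frac{p_i^2}{1-p_i}=\frac12(1+\tau^2)^m<1.$$
Consider three further events:

* $\sum_ip_i^2/(1-p_i)\le8k$. This fails with probability at most $1/8$.
* Both sums in (7) are within $2\sqrt k$ of their conditional means. This fails with probability at most $1/8$.
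* $|I_1|\ge k/4$. For large $k$, this fails with probability at most $0.1$.

With positive probability all three hold together with (7). Cauchy–Schwarz then gives
$$\frac{\tau k}4-6\sqrt k\le\sum_ip_ix_i\le\Big(\sum_i\frac{p_i^2}{1-p_i}\Big)^{1/2}\Big(\sum_i(1-p_i)x_i^2\Big)^{1/2}\le\big(8k\cdot56\sqrt k\big)^{1/2}.$$
Hence $\tau=O(k^{-1/4})$, so $m=\Omega(\sqrt k)=\Omega(\sqrt n)$. For smaller $m$, the error averaged over $b$ exceeds $\varepsilon_0$, and therefore it does so for some $b$. ∎

### A.5 Theorem 5

All posteriors are product distributions, so (2) gives sensitivity 1.

**The instance.** Assume $m\ge1$, and put $\tau=1/(8\sqrt m)$ and $\beta=n^{-1/4}$. Draw $b$ uniformly from $\{-\tau,\tau\}^n$, and let $P_b(\sigma)\propto e^{\langle b,\sigma\rangle}$.

To generate a query, draw $\sigma^*\sim P_b$ and $Z\sim N(0,I)$. Put
$$a=\sigma^*+Z,\qquad a'=(1+\beta)\sigma^*+\sqrt{1+\beta}\,Z,\qquad v=a'-a.$$
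The evidence is $\ell_a$. With $\mu_i=\tanh(b_i+a_i)$ the true posterior mean, the event is $\langle v,\sigma-\mu\rangle\ge-2\|v\|$. Its label is at least $3/4$, by Chebyshev's inequality.

Suppose the learner's output $B$ has expected error at most $1/160$, averaged over $b$. Define
$$Y=\log\frac{B(\ell_{a'})}{B(\ell_a)}-\log\frac{P_b(\ell_{a'})}{P_b(\ell_a)}.$$
Let $\bar Y$ be its conditional mean given the tuples and the learner's coins. We bound $\bar Y$ in both directions.

**Lower bound.** With probability at least $0.9$, the answer of $B$ is at least $1/2$. In that case the first logarithm, which is $\log B(e^{\langle v,\sigma\rangle}\mid\ell_a)$, is at least $\langle v,\mu\rangle-2\|v\|-\log2$. By Hoeffding's lemma, the second is at most $\langle v,\mu\rangle+\|v\|^2/2$. Hence $Y\ge-\|v\|^2-3$. Since $\mathbb E\|v\|^2\le2\beta^2n=2\sqrt n$, we have $Y\ge-O(\sqrt n)$ with probability at least $0.8$.

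Given the tuples and coins, the triples $(b_i,\sigma_i^*,Z_i)$ are independent. Resampling one of them changes $Y$ by $O(1+|Z_i|+|Z_i'|)$, where $Z_i'$ is the new Gaussian value. The Efron–Stein inequality bounds the conditional variance by $O(n)$. Therefore
$$\bar Y\ge-O(\sqrt n)\quad\text{with probability at least }0.7.\tag{8}$$

**Upper bound.** Keep the tuples and coins fixed. The value $\bar Y$ depends only on the separate laws of $(b,a)$ and $(b,a')$. We may therefore replace $a'$ by $a+u$, where $u=\beta\sigma^*+\sqrt\beta\,\tilde Z$ for a fresh standard Gaussian vector $\tilde Z$.

The density of $N(\beta\sigma,\beta I)$ at $u$ is $e^{\langle u,\sigma\rangle}$ times a factor that does not depend on $\sigma\in\{\pm1\}^n$. So $-Y$ becomes the logarithm of a ratio of two predictive densities for $u$. One is the true density given $(a,b)$. The other is the density that $B$ predicts from $a$ alone. It follows that
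$$-\bar Y\ge I(b;u\mid a)=\sum_iI(b_i;u_i\mid a_i),$$
where mutual information is computed conditionally on the observed tuples.

The posterior log-odds of $b_i$ is $2\tau$ times the sum of the $i$th column of the data. Its second moment is at most $4\tau^2(m+m^2\tau^2)<0.1$. By Markov's inequality, with probability at least $0.8$, at least half of these log-odds lie in $[-1,1]$.

Fix such a coordinate. With constant probability $|a_i|\le1$, and observing $a_i$ changes the log-odds by at most $2\tau$. Moreover, with $\Phi$ the standard normal distribution function,
$$\Pr(u_i>0\mid a_i,b_i)=\tfrac12+\big(\Phi(\sqrt\beta)-\tfrac12\big)\tanh(a_i+b_i).$$
For $|a_i|\le1$, this differs by $\Omega(\tau\sqrt\beta)$ between the two values of $b_i$. Pinsker's inequality gives $I(b_i;u_i\mid a_i)=\Omega(\tau^2\beta)$.

Thus $\bar Y\le-\Omega(n\tau^2\beta)$ with probability at least $0.8$. This event intersects the event in (8), so $n\tau^2\beta=O(\sqrt n)$. That is, $m=\Omega(n^{1/4})$. ∎
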